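\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds for deterministic perimeter surveillance\\ by drones that turn only on contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the perimeter surveillance problem of Kingston, Beard, and Holt, $n$ drones have to divide an interval evenly among themselves. They fly at a common speed, communicate only when they meet, and are not told when the borders move. Taking one traversal of the interval as the unit of time, Avigad and van Doorn showed that the original algorithm can need time close to $5-3/n$. We ask how much better another algorithm can do.

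We consider deterministic algorithms in which, as in the original one, a drone turns only when it is in contact with the neighbor or border ahead of it. For every $n\ge2$, the best possible worst-case time until the drones both have correct estimates and are synchronized is exactly $3+1/n$. Moreover, if such an algorithm guarantees correct estimates by some time less than $3$, then its time to synchronization is unbounded. We construct one algorithm that attains both $3$ and $3+1/n$. We also prove weaker lower bounds for drones that can turn and change speed at will, assuming arbitrary start states and a full-speed patrol as the steady state.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Kingston, Beard, and Holt \cite{kbh} proposed in 2008 an algorithm by which a team of drones can share the surveillance of a line segment. Each drone keeps an estimate of where the borders are and how many drones lie on either side of it. Drones that meet pool their estimates and escort each other to what they take to be their common endpoint. The borders and the team may change without notice, so the algorithm has to recover from whatever state the last change leaves it in. Kingston et al.\ claimed that all estimates are correct by time $3$ and that all drones are synchronized by time $5$, where one unit is the time needed to fly from border to border.

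In 2019, Davis, Humphrey, and Kingston \cite{dhk} refuted the first claim with a model checker. Avigad and van Doorn \cite{avd} then proved that drones that start with correct estimates are synchronized by time $2-1/n$, and Greve, Davis, and Humphrey \cite{gdh} mechanized the proof. For $n\ge3$ drones with incorrect estimates, Avigad and van Doorn gave examples in which correcting the estimates takes time close to $4-1/n$ and synchronization takes time close to $5-3/n$.

All of these results concern one algorithm. Avigad and van Doorn remark that it would be faster to send all the drones to one border and then to the other. That plan, however, requires the drones to know when to begin. A drone that reaches an unexpected border cannot tell whether the other border has also moved since it was last seen. So it is natural to ask how much of the delay in their examples is due to the algorithm and how much is due to the problem. We know of no earlier lower bound that applies to other algorithms for this problem, and of no algorithm for it with a proved recovery time independent of $n$.

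We answer the question for deterministic algorithms whose drones move like the original ones: at unit speed, turning only on contact with the neighbor or border ahead. Section~\ref{section:problem} gives the model and states the results. In Section~\ref{section:lower}, we show that for $n\ge2$ every such algorithm needs time $3+1/n$ in the worst case before its drones are both correctly informed and synchronized. We also show that the time $3$ originally claimed for correcting the estimates is a threshold: an algorithm that beats it has no bound on its time to synchronization, even with two drones. In Section~\ref{section:upper}, we construct an algorithm that meets both bounds exactly. Section~\ref{section:free} contains weaker bounds for unrestricted motion, under two further assumptions stated in Theorem~\ref{theorem:free}.

Recovery from an arbitrary state is self-stabilization in the sense of Dijkstra \cite{dijkstra}, and comparing two runs that an agent cannot tell apart is a standard method in distributed computing \cite{lynch}. The idea of letting the whole team cross the interval in a tight bunch comes from the examples in \cite{kbh,dhk,avd}. We also use the familiar observation that two drones bouncing off each other trace the same paths as two drones passing through each other, which is central to work on bouncing robots \cite{bouncing}.

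\section{The problem}
\label{section:problem}

There are $n\ge2$ drones on a closed interval, at positions $x_1(t)\le\dots\le x_n(t)$. Each moves left or right at unit speed and turns only finitely often in any bounded period. The \emph{state} of a drone consists of its position, its direction, and its memory. The memory can be anything, but it includes an \emph{estimate} $((a,\ell),(b,m))$. This is \emph{correct} if $a$ and $b$ are the two borders and $\ell$ and $m$ are the numbers of drones to the left and to the right. When the borders are $0$ and $L$, drone $j$'s \emph{interval} is $[(j-1)L/n,\,jL/n]$. Following \cite{avd}, we call the drones \emph{synchronized} at time $t$ if from then on each stays in its interval.

An \emph{algorithm} is a deterministic rule by which the state of each drone evolves, depending only on its own state, the states of the drones at the same point, and whether that point is a border. In particular, a drone that touches nothing evolves in a way determined by its own state. Since nothing travels faster than a drone, we also have the following property.

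\begin{quote}
\emph{Locality.} Run the algorithm from the same states on $[0,L]$ and on $[0,L']$, where $L<L'$, and suppose that in one of the runs no drone reaches position $L$ before time $u$. Then the runs \emph{agree} at every time $t$ and position $x$ with $t+x<u+L$. That is, the same drones are there, in the same states. The mirror image of this statement holds for the left border.
\end{quote}

Except in Theorem~\ref{theorem:free} and its proof, we impose one more condition.

\begin{quote}
\emph{Contact rule.} Drone $j$ turns from left to right only when it is at the same point as drone $j-1$ or, if $j=1$, at the left border. It turns from right to left only when it is at the same point as drone $j+1$ or, if $j=n$, at the right border.
\end{quote}

The original algorithm obeys this rule, since its drones turn only at a border, at the start of an escort, or at the end of one.

A \emph{configuration} is a list of the states of all the drones. It does not include the actual borders. An algorithm comes with a nonempty set of \emph{admissible} configurations, and a \emph{run} starts from one of these on any interval that contains the drones. We require that every configuration occurring in a run be admissible. This expresses the fact that the borders can be moved at any moment without the drones being told. The designer is otherwise free to choose the admissible set. For example, the drones can have identifiers and synchronized clocks, and they can know $n$ and their own indices.

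We measure an algorithm by three numbers in $[0,\infty]$.
\begin{itemize}
\item $E_n$ is the least number such that, in every run on an interval of any length $L$, all estimates are correct whenever more than $E_nL$ time has passed since the start.
\item $S_n$ is defined in the same way, with the condition that every drone is in its interval.
\item $T_n=\max(E_n,S_n)$.
\end{itemize}
In the terminology of \cite{avd}, $E_n$ is the worst-case length of phase 1 and $T_n$ is the worst-case length of phases 1 and 2 together. Our main result is the following.

\begin{theorem}
\label{theorem:lower}
Let $n\ge2$. Every deterministic unit-speed algorithm that obeys the contact rule has $T_n\ge3+1/n$ and $S_n\ge3$. If it has $E_n<3$, then $S_n=\infty$.
\end{theorem}

\noindent The bounds on $T_n$ and $E_n$ are sharp for every $n$.

\begin{theorem}
\label{theorem:upper}
There is a deterministic unit-speed algorithm that obeys the contact rule, has every configuration admissible, and satisfies $E_n=3$ and $T_n=3+1/n$ for every $n\ge2$. All drones run the same program, which does not depend on $n$, and each stores one integer and one bit in addition to its estimate.
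\end{theorem}

Now suppose that drones can turn at will and fly at any speed up to $1$. Call an algorithm \emph{patrolling} if on every interval it has a run in which, from some time on, each drone flies back and forth between the endpoints of its own interval at full speed. This is the steady state that Kingston et al.\ set out to reach.

\begin{theorem}
\label{theorem:free}
Let $n\ge2$, and consider a deterministic patrolling algorithm with speeds at most $1$ for which every configuration is admissible. It need not obey the contact rule.
\begin{enumerate}
\item[(a)] $S_n\ge3-\sqrt{8/n}$.
\item[(b)] For every integer $k\ge1$, if $E_n<2+\dfrac{1-1/n}{2^k-1}$, then $S_n\ge k+2-1/n$.
\end{enumerate}
\end{theorem}

Correct estimates alone can be had by time $2$. Let the drones pool their estimates and bounce whenever they meet, so that they trace $n$ paths that reflect only at the borders. Every path reaches the left border by time $2$. The first to do so carries the correct left estimate across each of the others before that one arrives, and the same holds on the right. Theorem~\ref{theorem:lower} says that under the contact rule any bound at all on the time to synchronization costs a full additional unit in phase 1.

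The case $n=2$ of Theorem~\ref{theorem:lower} conflicts with a passing remark in \cite[Section 2]{avd}, according to which the original algorithm has $E_2=2$ and $S_2=5/2$. That remark overlooks the following run on $[0,1]$. Both drones start near $0$, slightly apart and heading right, and drone 1 has left estimate $(-1+2\eps,0)$. They meet just after drone 2 has found the right border, compute their common endpoint to be $\eps$, and separate there at about time $2$. Drone 1 then finds the left border, but it next meets drone 2 at position $1-\eps$, at about time $3$. They reach the midpoint at about time $7/2$. The numbered theorems of \cite{avd} do not depend on the remark.

\section{Lower bounds}
\label{section:lower}

Fix an algorithm that obeys the contact rule. We first show that on a very long interval the team travels in a tight bunch. To spread out, it must at some point let its last drone turn back. Had there been a border just beyond that point, this drone would have left just ahead of the news, and would have stayed ahead of it for a whole traversal. An algorithm that is too fast cannot afford that risk, so its team has to remain in a bunch.

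\begin{lemma}
\label{lemma:bunch}
Fix an admissible configuration, and choose the origin to the left of all the drones. There is a constant $c>0$ such that, for all large $B$, the run on $[0,B]$ satisfies $|x_j(t)-t|\le3c$ for all $j$ and all $t\in[0,B]$.
\end{lemma}

\begin{proof}
By locality, the runs on $[0,B]$ converge as $B\to\infty$ to a run on $[0,\infty)$. We claim that in this run every drone eventually moves right forever. No drone can move left forever, so it is enough to show that each turns left only finitely often. Drone $n$ never turns left. Suppose drone $j+1$ moves right from time $u$ on. If drone $j$ turns left after time $u$, it falls behind drone $j+1$ and can never catch up, so it never turns left again. The claim follows by downward induction on $j$.

Hence there is a $c>0$ such that $|x_j(t)-t|\le c$ throughout the run on $[0,\infty)$. The run on $[0,B]$ coincides with this one until time $B-c$. In the remaining $c$ units of time, $x_j(t)-t$ changes by at most $2c$.
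\end{proof}

The next lemma measures the cost of letting drone 1 return to the left border without knowing where the right border is.

\begin{lemma}
\label{lemma:two:runs}
Let $L<L'$, and consider runs on $[0,L]$ and $[0,L']$ that start at time $0$. Suppose that $\theta\ge L'/n$, that the runs agree wherever $t+x\le\theta$, and that drone 1 is at the left border at time $\theta$. Then
\[
\theta\le E_nL',\qquad \theta+L/n\le T_nL',\qquad \theta\le S_nL'.
\]
\end{lemma}

\begin{proof}
The quantity $t+x_1(t)$ never decreases. So up to time $\theta$, drone 1 has the same states and the same encounters in both runs. Its estimate at time $\theta$ is therefore wrong in one of them, which gives the first inequality.

After time $\theta$, drone 1 moves right at least until it is together with drone 2. Suppose that in one of the runs they are together at some time in $[\theta,\theta+L/n)$. At the first such time $t$, they are at position $t-\theta$. Then drone 2 is to the left of $L/n$, and so outside its interval, from time $t$ until time $\theta+L/n$. If there is no such time in either run, then drone 1 touches nothing during $(\theta,\theta+L/n)$. It has the same state in both runs throughout this period, so at each moment its estimate is wrong in one of them. Either way we get the second inequality.

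For the third, suppose $\theta>S_nL'$, so that both runs are synchronized strictly before time $\theta$. Consider either run, and let $\lambda$ be the length of its interval. Once the drones are synchronized, the contact rule allows each to turn only at the endpoints of its own interval, so each flies back and forth between them. Drone 1 turns at position $\lambda/n$ at time $\theta+\lambda/n$, and drone 2 must be there as well. Hence drone 2 is at $2\lambda/n$ at time $\theta$, and it was moving right just before.

Let $t^*$ be the last time before $\theta$ at which drones 1 and 2 are together, or $0$ if there is none. During $(t^*,\theta)$, drone 1 cannot turn left and drone 2 cannot turn right. So drone 1 moves left and drone 2 moves right throughout this period, and their distance at time $t$ is $2\lambda/n-2(\theta-t)$. Since $\theta\ge\lambda/n$, it follows that they were last together at time exactly $\theta-\lambda/n$. But this time is the same in both runs, which contradicts $L\ne L'$.
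\end{proof}

For the rest of the section, suppose that
\[
\delta=\max(3-E_n,\ 3-S_n,\ 3+1/n-T_n)
\]
is positive, and put $K=8/\delta$. Since $\delta<4$, we have $K>2$. Let $z(t)$ be the distance from $t$ to the nearest even integer, so that $z$ describes a flight back and forth across $[0,1]$. In a run on $[0,1]$, say that the team is \emph{$w$-close} at time $t$ if every drone is within distance $w$ of $z(t)$.

\begin{figure}
\begin{center}
\begin{tikzpicture}[xscale=3,yscale=1.4]
\draw (0,0.1) -- (0,-3.1);
\draw (1.5,0.1) -- (1.5,-3.1);
\draw[dashed] (1,0.1) -- (1,-3.1);
\node[above] at (0,0.1) {$0$};
\node[above] at (1,0.1) {$L$};
\node[above] at (1.5,0.1) {$1$};
\draw[line width=2pt,gray] (0.9,0) -- (0,-0.9) -- (1,-1.9);
\draw[thick,blue,->] (0.9,-1.8) -- (0,-2.7);
\draw[thick,red,dotted,->] (1,-1.9) -- (0,-2.9);
\node[left] at (0,0) {$-s$};
\node[left] at (0,-0.9) {$0$};
\node[left] at (0,-2.7) {$\tau$};
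\end{tikzpicture}
\end{center}
\caption{The proof of Lemma~\ref{lemma:step}, with time running downward. Drone 1 (blue) leaves the team (gray). News of a border at $L$ (red) cannot reach it by time $\tau$.}
\label{figure:step}
\end{figure}

\begin{lemma}
\label{lemma:step}
Let $k\ge1$ be an integer and let $w>0$. If the team is $w$-close throughout $[k-1,k]$, then it is $Kw$-close throughout $[k,k+1]$.
\end{lemma}

\begin{proof}
Shift time so that $k$ becomes $0$, and reflect the interval if necessary, so that $z(t)=|t|$ on $[-1,1]$. By the hypothesis and the speed limit,
\begin{equation}
\label{equation:front}
x_j(t)\le|t|+w\qquad\text{for all $j$ and all $t\ge-1$.}
\end{equation}
It remains to show that $x_1(t)\ge t-Kw$ for $t\in[0,1]$.

We claim that if drone 1 is at the left border at a time $\tau$ with $2w<\tau<2-2w$, then $\tau<Kw$. Put
\[
L=\tau/2+w,\qquad s=\tau/2-w,
\]
so that $0<s<L<1$, and let $L<L'<\min(1,2L)$. Take the configuration at time $-s$, and start new runs from it on $[0,L]$ and $[0,L']$, keeping the same clock; see Fig.~\ref{figure:step}. By \eqref{equation:front}, in the original run all the drones are to the left of $L$ from time $-s$ until time $L-w$. So the new runs are legitimate, and by locality they agree with the original one wherever $t+x<2L-w=\tau+w$.

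In the new runs, drone 1 is at the left border when the time since the start is
\[
\theta=\tau+s=3L-4w.
\]
Since $L>2w$, we have $\theta>L>L'/n$. Applying Lemma~\ref{lemma:two:runs} and letting $L'$ decrease to $L$ gives
\[
3L-4w\le E_nL,\qquad (3+1/n)L-4w\le T_nL,\qquad 3L-4w\le S_nL.
\]
Thus $\delta L\le4w$, and $\tau<2L\le Kw$. This proves the claim.

Now let $\varphi(t)=t+x_1(t)$. This function is continuous and nondecreasing, and $\varphi(0)\le w$. If drone 1 is moving left at time $t$, the contact rule makes it continue to the left border, which it reaches at time $\varphi(t)$. By the claim, it therefore moves right whenever $Kw<\varphi(t)<2-2w$.

Fix $t\in[0,1]$. If $\varphi(t)\le Kw$, then $x_1(t)\ge0\ge t-Kw$. If $\varphi(t)\ge2-2w$, then $x_1(t)\ge2-2w-t\ge t-2w$. Otherwise, let $t'\in(0,t)$ be the last time at which $\varphi(t')=Kw$. Drone 1 moves right between $t'$ and $t$, so $x_1(t)\ge t-t'\ge t-Kw$.
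\end{proof}

We can now finish the proof of Theorem~\ref{theorem:lower}. Take the run on $[0,B]$ from Lemma~\ref{lemma:bunch}, and measure length and time in units of $B$. This is only a change of notation, and it does not affect $E_n$, $S_n$, or $T_n$. The team is $(3c/B)$-close throughout $[0,1]$, so by Lemma~\ref{lemma:step} it is $(3cK^{k-1}/B)$-close at time $k$. Given $k$, choose $B$ so large that this quantity is less than $1/2$. At time $k$ all the drones are then strictly on one side of the midpoint, so drone 1 or drone $n$ is outside its interval. Hence $S_n\ge k$ for every $k$.

We have shown that $\delta>0$ implies $S_n=\infty$. In particular, $E_n<3$ implies $S_n=\infty$. Each of the assumptions $S_n<3$ and $T_n<3+1/n$ also implies $S_n=\infty$, and so is contradictory. This proves the theorem.

The argument never corrupts a memory or changes the number of drones. It starts from any admissible configuration and only moves the borders.

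\section{A matching upper bound}
\label{section:upper}

In the algorithm for Theorem~\ref{theorem:upper}, every group of drones tries to sweep from border to border, picking up the drones it meets and dropping them off at equal distances. A priority rule ensures that one group is never turned back, although no group knows whether it is that one.

We write an estimate as $(a,b,N,i)$, where $N=\ell+m+1$ is the estimated size of the team and $i=\ell+1$ is the drone's \emph{number}. We require that $a<b$ and that $N$ be a positive integer, but we let $i$ be any integer. The \emph{spacing} of the estimate is $\sigma=(b-a)/N$. Each drone also has a \emph{rank} $r\in\{0,1,2,\dots\}$ and a \emph{flag} $f\in\{0,1\}$.

A \emph{group} is the set of all drones at some point, and it may consist of one drone. As in the original algorithm, drones in a group know their order from left to right. At each moment, every group carries out the following steps once, in order. The configuration at that moment is the one before the steps are taken.

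\begin{enumerate}
\item \emph{Merge.} The drone of least rank, or the leftmost such drone if there are several, gives its direction and its values of $a,b,N,r,f$ to the others. It keeps its number, and the others are renumbered so that the numbers increase by one from left to right.

\item \emph{Border.} Suppose the group is at the left border, and let $i$ be the number of its leftmost drone. The flag becomes $0$ if $i=1$ and $a$ is the position of the border, and it becomes $1$ otherwise. The group then sets $a$ to that position, replaces $N$ by $\max(N-i+1,1)$, renumbers its drones starting from $1$, and heads right. If now $b\le a$, it sets $b=a+1$.

The right border is symmetric. With $i$ the number of the rightmost drone, the flag becomes $0$ exactly when $i=N$ and $b$ is the position of the border. The group sets $b$ to that position, replaces $N$ by $\max(i,1)$, renumbers its drones to end at $N$, and heads left. If now $a\ge b$, it sets $a=b-1$.

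\item \emph{Drop.} Suppose the group has at least two drones and is not at a border. If it is heading right, its leftmost drone has number $i$, and its position is $a+(i+f)\sigma$, then that drone turns left. If it is heading left, its rightmost drone has number $i$, and its position is $a+(i-1-f)\sigma$, then that drone turns right. The drone that turns is \emph{dropped}, and it takes rank $r+1$ and flag $0$.
\end{enumerate}

With flag $0$, a group drops its rear drone at the estimated common endpoint of that drone and the next. With flag $1$, it does so one spacing later. This allows for the possibility that the previous sweep spread the drones slightly too far. Note that two lone drones with flag $0$, consecutive numbers, and the same $(a,b,N)$ simply bounce if they meet at their estimated common endpoint, whichever has the lower rank.

We analyze a run on $[0,1]$ from an arbitrary configuration. The constant in the assignments $b=a+1$ and $a=b-1$ plays no role, so the analysis applies to every interval. An \emph{event} is a meeting, an arrival at a border, or a drop. As in \cite{avd}, we first rule out Zeno behavior.

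\begin{lemma}
The algorithm obeys the contact rule, and only finitely many events occur in any bounded period.
\end{lemma}

\begin{proof}
A drone turns from left to right only if its group is met from the left, its group is at the left border, or it is dropped from the right end of a group. In each case it is with its left neighbor or it is drone 1 at the border. The other direction is symmetric.

Suppose the events first accumulate at time $u$. Every event after the start makes some drone turn, so it suffices to show that each drone has constant direction just before $u$. Consider a maximal set of drones $j,\dots,k$ whose positions have the same limit at $u$. By symmetry, assume that this limit is not the left border. Near $u$, drone $j$ cannot turn right, so its direction is eventually constant.

Now suppose that drone $i$ has constant direction from some time on, and that drone $i+1$ turns right after that time. The two are then together. If drone $i$ is heading left, they do not meet again before $u$, so drone $i+1$ cannot turn right again. If drone $i$ is heading right, drone $i+1$ cannot turn left without passing it. In both cases the direction of drone $i+1$ is eventually constant, and we conclude by induction.
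\end{proof}

We follow groups through time as follows. After a meeting, the merged group continues the group whose values were adopted. After a drop, the drones that keep their direction continue the old group, and the dropped drone is a new group.

\begin{lemma}
Some group exists from the start and continues forever. It changes direction only at the borders.
\end{lemma}

\begin{proof}
Let $r$ be the least rank in the start configuration. A group keeps its rank, and every new group has rank greater than $r$. A meeting that involves a group of rank $r$ is survived by a group of rank $r$. So the finite set of groups of rank $r$ can shrink, but it never gains a member and never becomes empty. One of its members therefore lasts forever, and neither a meeting nor a drop changes its direction.
\end{proof}

Call this group the \emph{leader}, and call each of its flights from one border to the other a \emph{pass}. The first pass begins at some time $t_1\le1$. We make no further use of the way ties in rank are broken, so the next lemma also holds with left and right exchanged.

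\begin{lemma}
\label{lemma:pass}
Suppose a pass begins at the left border at time $t_0$, with spacing $\sigma$ and flag $f$, and that the leader drops $q$ drones during it. Put $p_k=(k+f)\sigma$.
\begin{enumerate}
\item[(a)] We have $q\le n-1$, and the $k$th drop is at position $p_k<1$.
\item[(b)] The leader begins the next pass with $n-q$ drones and correct estimates. Its flag is then $0$ if and only if its estimates were already correct in the present pass.
\item[(c)] Between times $t_0$ and $t_0+2$, the drones to the left of the leader lie on the paths
\[
\gamma_k(t)=|t-t_0-2p_k|,\qquad t_0+p_k\le t\le t_0+1+p_k,\qquad 1\le k\le q,
\]
one on each. Each has flag $0$, its true index as its number, and the values $(a,b,N)$ with which the leader began the pass.
\item[(d)] During the next pass, the leader picks up one drone at each of the distances $p_1,\dots,p_q$ from the right border.
\end{enumerate}
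\end{lemma}

\begin{proof}
The leader leaves the border with $a=0$ and with drone 1 numbered $1$. So throughout the pass its drones have their true indices as their numbers. After $k-1$ drops its leftmost drone is drone $k$, which can be dropped only at $p_k$. This gives (a). The leader absorbs every drone to its right, so it reaches the right border with drones $q+1,\dots,n$. There it sets $b=1$ and $N=n$, and the flag becomes $0$ exactly when these values are unchanged. This gives (b).

We prove (c) by induction over events. The $k$th drop starts the path $\gamma_k$ with a drone in the required state. A drone on one of the paths that reaches the left border is drone 1 and has $a=0$, so it reflects with its estimate and flag unchanged.

Two paths $\gamma_j$ and $\gamma_k$ with $j<k$ cross only at time $t_0+p_j+p_k$, at position $p_k-p_j=(k-j)\sigma$. At that time the paths to the left of the crossing are exactly the $\gamma_l$ with $j<l<k$. All of these are present, since $p_l<p_j+p_k<1+p_l$. So the drones that meet are drones $k-j$ and $k-j+1$. They are at their estimated common endpoint, so they bounce, and both paths continue with drones in the required states.

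Finally, after its start, $\gamma_k$ first meets the leader at time $t_0+1+p_k$ and position $1-p_k$, where its drone is absorbed. Drones dropped during the return pass stay to the right of the leader. This proves (c) and (d).
\end{proof}

The first pass may use a wrong spacing. The point of the next lemma is that it nevertheless leaves the drones where the second pass can collect them in time.

\begin{lemma}
\label{lemma:full}
In any pass after the first, let $g$ be the leader's flag. Then it drops exactly $n-1-g$ drones, at distances $(j+g)/n$ from the border where the pass began, for $1\le j\le n-1-g$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:pass}(a) and (b), the spacing is $1/n$ and no other drops are possible. Let $\sigma$, $f$, $q$, and $p_k$ refer to the preceding pass. Suppose that $j\le n-1-g$ and that the first $j-1$ drops have been made. The leader began with $n-q$ drones, and it makes the $j$th drop if it has at least two at distance $(j+g)/n$. So it needs to have picked up
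\[
k=j+1-n+q
\]
drones by then. A drone met at that very point counts, since merging precedes dropping. We have $k\le q$, and there is nothing to prove if $k\le0$. Otherwise, by Lemma~\ref{lemma:pass}(d), we need $p_k\le(j+g)/n$.

If $g=1$, we use $(q+f)\sigma<1$ and $q+f\le n$ to get
\[
p_k<\frac{k+f}{q+f}=1-\frac{q-k}{q+f}\le1-\frac{q-k}{n}=\frac{j+1}{n}.
\]
If $g=0$, then $\sigma=1/n$ by Lemma~\ref{lemma:pass}(b). Now $p_q<1$ gives $q+f\le n-1$, and so $p_k=(k+f)/n\le j/n$.
\end{proof}

At the end of the second pass, every drone is either in the leader or on one of the paths started during that pass. By Lemma~\ref{lemma:pass}(b) and (c), all estimates are then correct, and none of the three steps can make them incorrect again. Since $t_1+2\le3$, we have $E_n\le3$.

For synchronization, assume by symmetry that the first pass begins at the left border, and put
\[
\Gamma_h(t)=z(t-t_1-2h/n),\qquad 0\le h\le n-1.
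\]
The leader follows $\Gamma_0$. By Lemma~\ref{lemma:pass}, a drop at distance $h/n$ into a pass starts a path along $\Gamma_h$, which lasts until the leader is at distance $h/n$ into the next pass. By Lemma~\ref{lemma:full}, the second pass makes such a drop for every $h$ with $2\le h\le n-1$. All later passes have flag $0$, so they do so for every $h$ with $1\le h\le n-1$. Thus from time $t_1+2+1/n$ on, each of the $n$ paths $\Gamma_h$ carries exactly one drone.

The numbers $t-t_1-2h/n$ are equally spaced modulo $2$. So, except at isolated times, $z$ maps exactly one of them into the interior of each interval $[(j-1)/n,j/n]$. The drones are in order, so by continuity each stays in its own interval. Hence $T_n\le3+1/n$. Theorem~\ref{theorem:lower} supplies the reverse inequalities for $E_n$ and $T_n$, and Theorem~\ref{theorem:upper} follows.

\section{Lower bounds for unrestricted motion}
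\label{section:free}

We now take the hypotheses of Theorem~\ref{theorem:free}. Lemma~\ref{lemma:bunch} is no longer available, but the patrol itself provides states in which drones fly straight.

\begin{lemma}
\label{lemma:straight}
Let $0<\eps<1/4$. For each $L\in[1,3]$ there is a run on $[0,L]$, starting at time $2\eps-L$, in which $x_j(t)=-t+j\eps/n$ until time $0$. All of these runs have the same configuration at time $2\eps-1$.
\end{lemma}

\begin{proof}
For each $j$, choose borders so that drone $j$'s interval contains $[-1,4]$, and take a run that ends in the patrol. Record the states of drone $j$ during one leftward flight from $3+j\eps/n$ to $j\eps/n$, and label them by the times from $-3$ to $0$. The drone touches nothing during this flight, so it goes through the same states in any run in which it starts from one of them and touches nothing. Start every drone in its recorded state for time $2\eps-L$. The drones then fly in parallel in the interior of $[0,L]$ until time $0$.
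\end{proof}

To prove part (a), let $2\le k\le n$ and $k/(k-1)<L'\le3$, and compare the runs on $[0,1]$ and $[0,L']$. No drone is at position $1$ between times $2\eps-1$ and $1-\eps$, so from the first of these times on, the runs agree wherever $t+x<2-\eps$. Let $t=2-k/n-2\eps$. If drone $k$ is in its interval at time $t$ in the first run, then its position is at most $k/n$, and it has the same position in the second run. Since $k/n<(k-1)L'/n$, it is outside its interval there. So one of the runs is not synchronized at time $t$, and $S_n\ge1+(t-2\eps)/L'$. Letting $\eps\to0$ and $L'\to k/(k-1)$ gives
\[
S_n\ge3-\frac2k-\frac{k-1}{n}.
\]
Taking $k=\lceil\sqrt{2n}\,\rceil$ yields (a).

For part (b), write $E=E_n$, which is finite by hypothesis.

\begin{lemma}
\label{lemma:untouched}
Suppose that in a run on $[0,1]$ one of the borders is not touched during a nonempty period $(s,u)$. Then at time $s+E$ every drone is within distance $s+E-u$ of that border.
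\end{lemma}

\begin{proof}
By symmetry, assume that it is the right border. For small $\eta>0$, start a second run on $[0,1+\eta]$ from the configuration at time $s+\eta$. At any time $t>s+\eta+E(1+\eta)$, each drone has a correct estimate in both runs, and so its two states differ. By locality, its position $x$ in the first run satisfies $t+x\ge u+1$. Now let $\eta\to0$ and $t\to s+E$.
\end{proof}

Take the run on $[0,1]$ from Lemma~\ref{lemma:straight}, and reset the clock so that it starts at time $0$. For $j\ge1$, put
\[
u_j=j+1-3\eps,\qquad y_j=(2^j-1)(E-2)+3\eps\cdot2^{j-1}.
\]
The right border is not touched during $(0,u_1)$. By Lemma~\ref{lemma:untouched}, at time $E=u_1+y_1$ all the drones are within $y_1$ of it. In particular $y_1\ge0$ for every $\eps$, so $E\ge2$ and the $y_j$ increase with $j$.

Suppose that $y_j<1$ and that at time $u_j+y_j$ all the drones are within $y_j$ of one border. By the speed limit, the other border is not touched during $(u_j+2y_j-1,\,u_j+1)$. Since $y_{j+1}=2y_j+E-2$, Lemma~\ref{lemma:untouched} shows that at time $u_{j+1}+y_{j+1}$ all the drones are within $y_{j+1}$ of that other border.

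Under the hypothesis of (b), we have $y_k<1-1/n$ for small $\eps$. By induction, at time $u_k+y_k$ all the drones are within $y_k$ of one border. The drone whose interval adjoins the opposite border is outside that interval, and it needs at least $1-1/n-y_k$ more units of time to enter it. Hence $S_n\ge k+2-1/n-3\eps$. Letting $\eps\to0$ completes the proof of Theorem~\ref{theorem:free}.

\section{Conclusions}

For deterministic unit-speed algorithms that obey the contact rule, the two phases together can be shortened to $3+1/n$ and no further. The examples of Avigad and van Doorn therefore show that the original algorithm is at least $2-4/n$ units slower than the best one when $n\ge3$. The bound of $3$ that Kingston et al.\ claimed for phase 1 fails for their algorithm, but it is exactly the best that an algorithm in this class can offer while keeping the time to synchronization bounded.

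Some questions remain. If only synchronization is counted, and estimates are allowed to become correct later, we know only that the optimum lies between $3$ and $3+1/n$. Without the contact rule, Theorem~\ref{theorem:free} shows that $S_n$ tends to infinity as $E_n$ approaches $2$, but we have not determined whether a finite $S_n$ is compatible with $E_n<3$. Our results also give no upper bound on phase 1 of the original algorithm.

Finally, our algorithm is designed for the worst case. Its ranks are unbounded integers, and it can gather the whole team at a border in response to a small change. It would be interesting to know whether $3+1/n$ can be attained by an algorithm that responds to small changes with small adjustments.

\end{document}
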